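# The price of online allocation in Estimation Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract**—In Estimation Network Design (END), each component of the decision vector is stored by only some of the agents. For a fixed allocation, Bianchi and Grammatico prove an $O(1/k)$ rate for the END ABC algorithm on smooth convex problems, and they propose online allocation as future work. We show that their guarantee does not carry over, and we find what replaces it. Suppose that the step size is fixed, that new holders copy an existing estimate, and that the number of copies of a component may grow by a factor $\kappa$. For bounds in terms of the initial distance to the optimal state, uniform in the number of components, the best exponent is $\theta=2\sqrt\kappa/(1+\kappa)$. Every larger exponent fails at iteration $K$ on an instance with $O(\log K)$ scalar components, each reallocated at most once. Conversely, the cost error of the last iterate is $O(k^{-\theta})$ for any finite family of admissible undirected designs, if the pauses between reallocations grow polynomially. Under the same conditions, removing copies, or scaling the step size with their number, preserves the rate $O(1/k)$.

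## I. Introduction

In many networked optimization problems, each agent's cost involves only a few components of the decision vector. Memory and bandwidth can then be saved by assigning each component to a small connected group, made of the agents that need it and some relays [3], [4]. The END framework [1], [2] describes such allocations in general. In particular, [1, Th. 1] gives an $O(1/k)$ rate for the END version of the ABC algorithm [5], which includes EXTRA [6], NIDS [7] and AugDGM [8]. The costs enter this bound only through their smoothness, the initial distance to a solution, and the local gradients at that solution.

The allocation must be fixed in advance, and computing a good one can be expensive. The conclusion of [1] therefore calls for methods that allocate the estimates online.

This looks harmless, because adding or removing a relay does not change the problem. However, each component spreads its gradient over its own copies. If component $p$ has $N_p^k$ copies at iteration $k$, then near consensus their mean follows
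$$\bar y_p^{k+1}\approx\bar y_p^k-\frac{\gamma}{N_p^k}\nabla_{y_p}f(\bar y^k).\tag{1}$$
When all agents store the whole vector, the factor in (1) is a scalar. In END it is a diagonal preconditioner, and reallocation makes it vary in time.

Existing results do not determine the effect of this variation. Work on open networks lets agents arrive and leave together with their costs [9], [10]. Variable-metric theory assumes that the increases of the metric are summable [11], [12]. Otherwise, it replaces the initial distance by the size of a sublevel set [13] or by the largest distance along the trajectory [14], neither of which appears in [1, Th. 1]. The closest negative result we know is the failure of Adam [15], which concerns online or stochastic losses and step sizes that are not monotone.

*Contributions:* We show that, if the numbers of copies can grow by a factor $\kappa$, the worst-case exponent of END ABC is
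$$\theta(\kappa):=\frac{2\sqrt\kappa}{1+\kappa}.\tag{2}$$

(i) *No larger exponent is possible.* This holds for every admissible choice of weights and step size, both for the last iterate and for the running average. The hard instance for horizon $K$ uses $O(\log K)$ reallocations (Section III-A).

(ii) *The exponent is attained.* If the designs come from a finite family and the pauses between reallocations grow polynomially, the last iterate achieves it over the whole step-size range of [1]. Long constant pauses come arbitrarily close (Section III-B).

To our knowledge, the exponent (2) is new even for centralized gradient descent with coordinate-wise step sizes.

### A. Background and notation

*1) Basic notation:* $\mathbf 1$ is the all-ones vector, $\mathrm I$ is the identity, and $\mathrm C^\dagger$ is the pseudoinverse of $\mathrm C$. Norms are Euclidean, and $\|x\|_{\mathrm D}^2=\langle x,\mathrm Dx\rangle$. The segment between two vectors is $[x,x']$. We omit Kronecker products with identity matrices.

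*2) Convex analysis:* We use two standard facts [16]. If $\psi$ is convex and $L$-smooth, its gradient is cocoercive:
$$\langle\nabla\psi(x)-\nabla\psi(x'),x-x'\rangle\ge\|\nabla\psi(x)-\nabla\psi(x')\|^2/L.$$
If $F$ is finite and convex, its Moreau envelope $F_L(y):=\min_x\{F(x)+\frac L2\|y-x\|^2\}$ is convex and $L$-smooth. Moreover, $\nabla F_L(y)=v$ if and only if $v\in\partial F(y-v/L)$.

## II. END with online allocation

A group of $N$ agents solves
$$\min_y\ f(y):=\sum_{i=1}^Nf_i(y),\qquad y=\operatorname{col}(y_1,\dots,y_P).\tag{3}$$
Agent $i$ *needs* component $p$ if $f_i$ depends on $y_p$.

**Standing Assumption 1.** Each $f_i$ is convex and $L$-smooth. Problem (3) has a solution $y^\star$, with value $f^\star$. □

A *design* consists of a connected undirected subgraph of the communication graph, with node set $\mathcal V$, three symmetric matrices $\mathrm B,\mathrm C,\mathrm D$ indexed by $\mathcal V$, and a step size $\gamma>0$. Each component is assigned a design whose nodes include all the agents that need it. The other nodes are *relays*.

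**Standing Assumption 2.** All designs belong to a finite family $\mathcal L$, and each satisfies:

(a) $\mathrm B\succeq0$, $\mathrm D\succ0$ and $\mathrm B\mathbf 1=\mathrm D\mathbf 1=\mathbf 1$;

(b) $0\preceq\mathrm C\prec2\mathrm I$, $\operatorname{null}(\mathrm C)=\operatorname{span}(\mathbf 1)$ and $\mathrm{BC}=\mathrm{CB}$;

(c) $\mathrm I-\frac12\mathrm C-\sqrt{\mathrm B}\,\mathrm D\sqrt{\mathrm B}\succeq0$;

(d) $\gamma\le\lambda_{\min}(\mathrm D)/L$. □

These are the conditions of [1, Th. 1], except that we let $\gamma$ depend on the design and require $\mathrm C\prec2\mathrm I$. Condition (c) already gives $\mathrm C\preceq2\mathrm I$, strictly if $\mathrm B\succ0$.

**Example 1.** Let $\mathrm W\succeq0$ be a symmetric stochastic weight matrix of the subgraph. Conditions (a)–(c) hold for the following triples $(\mathrm B,\mathrm C,\mathrm D)$:

- EXTRA: $(\mathrm I,\frac{\mathrm I-\mathrm W}2,\frac{\mathrm I+\mathrm W}2)$;
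- NIDS: $(\frac{\mathrm I+\mathrm W}2,\frac{\mathrm I-\mathrm W}2,\mathrm I)$;
- AugDGM: $(\mathrm W^2,(\mathrm I-\mathrm W)^2,\mathrm I)$. □

Each node $i$ in the design of component $p$ stores an estimate $\boldsymbol y_{i,p}$ and a multiplier $\boldsymbol z_{i,p}$. We stack these over $i$ into $\boldsymbol y_p,\boldsymbol z_p$, and then over $p$ into $\boldsymbol y,\boldsymbol z$. Let $\boldsymbol f(\boldsymbol y)$ be the sum of the costs, each evaluated at its agent's own estimates. Starting from $\boldsymbol z^0=0$, END ABC performs
$$\begin{aligned}
\boldsymbol u_p&=\mathrm D_p\boldsymbol y_p^k-\gamma_p\big(\nabla_{\boldsymbol y_p}\boldsymbol f(\boldsymbol y^k)+\boldsymbol z_p^k\big),\\
\boldsymbol y_p^{k+1}&=\mathrm B_p\boldsymbol u_p,\qquad
\boldsymbol z_p^{k+1}=\boldsymbol z_p^k+\gamma_p^{-1}\mathrm C_p\boldsymbol u_p.
\end{aligned}\tag{4}$$
This is the form used in the appendix of [1]. The multiplier in its main text is $\gamma_p\mathrm B_p\boldsymbol z_p$.

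### A. Reallocating the estimates

We now let the designs change between iterations. When the design of component $p$ changes, the agents perform a *handover*:

1. agents in both designs keep their variables;
2. each newcomer copies the estimate of some old holder and sets $\boldsymbol z_{i,p}=0$;
3. each departing relay adds its multiplier to that of some node of the new design.

Similar rules are used in open networks [10]. Both (4) and the handover preserve $\sum_i\boldsymbol z_{i,p}=0$. They also preserve the *optimal state* $(\boldsymbol y^\star,-\nabla\boldsymbol f(\boldsymbol y^\star))$, where $\boldsymbol y^\star$ has all copies equal to the components of $y^\star$.

We call $k$ a *reallocation time* if some design used at iteration $k$ differs from the one used at iteration $k-1$. In that case, $(\boldsymbol y^k,\boldsymbol z^k)$ denotes the state after the handover.

A *dwell function* is either a constant positive integer $T(k)\equiv T_0$, or $T(k)=\lceil k^\nu\rceil$ with $\nu\in(0,1)$. A schedule *respects* $T$ if any two consecutive reallocation times $k<k'$ satisfy $k'-k\ge T(k)$.

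### B. Growth factor and error

The *inertia* of a design is $m:=|\mathcal V|/\gamma$. Let $m_p^k$ be the inertia of component $p$ at iteration $k$. A schedule has *growth factor at most* $\kappa\ge1$ if
$$m_p^k\le\kappa\,m_p^t\qquad\text{for all }p\text{ and all }t\le k.\tag{5}$$
With a common step size, as in [1], this means that no number of copies ever grows by more than a factor $\kappa$. Decreases are unrestricted.

Let $\bar y_p^k$ be the mean of the current copies of $y_p$, and let $\Pi_\perp$ subtract this mean from each copy. We define
$$\mathfrak E^k:=f(\bar y^k)-f^\star+\|\Pi_\perp\boldsymbol y^k\|^2,\qquad
\Delta_0:=\|\boldsymbol y^0-\boldsymbol y^\star\|^2+\|\nabla\boldsymbol f(\boldsymbol y^\star)\|^2.\tag{6}$$
Thus $\Delta_0$ is the squared initial distance to the optimal state. For fixed designs, the proof of [1, Th. 1] bounds the cost error of the running average by $c\Delta_0/k$, with $c$ independent of $P$.

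## III. Convergence rates under reallocation

All proofs are in the appendix.

### A. Lower bound

Any two designs that share an agent and have different inertias are enough to break the rate $1/k$.

**Theorem 1.** Let $\mathcal D^-,\mathcal D^+\in\mathcal L$ both contain agent 1, and let their inertias satisfy $\kappa:=m^+/m^->1$. Fix $\vartheta>\theta(\kappa)$ and a dwell function $T$. There is $c>0$ such that, for every $K\ge1$, there are an instance of (3), an initialization at consensus and a schedule with the following properties:

(a) there are $P\le c^{-1}\log(K+1)$ scalar components, and only agent 1 has a nonzero cost;

(b) the schedule respects $T$, and each component changes design at most once, from $\mathcal D^-$ to $\mathcal D^+$;

(c) the iterates satisfy
$$f(\bar y^K)-f^\star\ge c\,\Delta_0\,K^{-\vartheta}>0.\tag{7}$$

Inequality (7) also holds with $\bar y^K$ replaced by the average of agent 1's estimates over iterations $1,\dots,K$. □

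The last statement bounds the merit function of [1, Th. 1] from below. The instance depends on the horizon $K$, but the network, the two designs and $c$ do not.

The proof uses only three properties of the handover: it is linear, it keeps the sum of the multipliers at zero, and it leaves a consensus with zero multipliers at the same value. No other fixed rule with these properties avoids the slowdown.

With $N=1$, $\mathrm B=\mathrm D=1$ and $\mathrm C=0$, Theorem 1 concerns ordinary gradient descent. Dividing the step size of each coordinate by $\kappa$, once and at a suitable time, destroys the usual $O(\|y^0-y^\star\|^2/k)$ guarantee.

### B. Matching upper bound

**Theorem 2.** Let the schedule have growth factor at most $\kappa$ and respect a dwell function $T$. There are $\bar T=\bar T(\mathcal L,L)$ and $c=c(\mathcal L,L,T)$ such that the following hold for every $\boldsymbol y^0$ and every $k\ge1$.

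(a) If $T(k)=\lceil k^\nu\rceil$, then $\mathfrak E^k\le c\,\Delta_0\,k^{-\theta(\kappa)}$.

(b) If $T\equiv T_0\ge\bar T$, then $\mathfrak E^k\le c\,\Delta_0\,k^{-\theta(\kappa)+3T_0^{-1/3}}$.

(c) If $T(k)=\lceil k^\nu\rceil$, then also $\mathfrak E^k\le c\,\Delta_0\,\kappa^{S(k)}/k$, where $S(k)$ is the number of reallocation times up to $k$. □

Part (a) and Theorem 1 identify $\theta(\kappa)$ as the worst-case exponent. By part (c), $o(\log k)$ reallocation times give the rate $k^{-1+o(1)}$. Hence, under polynomial pauses, the logarithmic number of reallocations in Theorem 1 is also necessary.

Taking $\kappa=1$ gives the following.

**Corollary 1.** Let the schedule respect $T(k)=\lceil k^\nu\rceil$. Then $\mathfrak E^k\le c\Delta_0/k$ in each of these cases:

(i) the designs are fixed;

(ii) the step size is common and no number of copies ever increases;

(iii) the step size of each design is proportional to its number of nodes. □

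Case (ii) covers online methods that start from the full allocation and prune it. Case (iii) allows growth, but the holders of a component must know how many they are.

Case (i) shows that no running average is needed to obtain a cost error $O(1/k)$, although $\mathfrak E^k$ measures disagreement by its square, unlike the merit function of [1]. The non-ergodic results we know for this family at such step sizes bound fixed-point or optimality residuals [6], [7], [17].

## IV. Illustrative example

Consider one agent with a cost and six relays, all connected to each other. Each design averages exactly: $\mathrm B=\mathrm I-\Pi_\perp$, $\mathrm C=\Pi_\perp$ and $\mathrm D=\mathrm I$. Then (1) holds with equality. Every component starts with one copy and later acquires seven, so $\kappa=7$. We describe the construction without the smoothing, rounding and truncation carried out in the appendix.

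Index the components by $p\in\mathbb Z$. During stage $j$, the components $p\le j$ have seven copies. Let $\mathrm K_j$ multiply these components by 7, and define
$$[w_j]_p=(5/4)^j\,2^{-|p-j|},\qquad q_j=5^{-j}\mathrm K_j(w_j-w_{j+1}).$$
The cost $F(y)=\max\{0,\sup_{j\ge0}\langle q_j,y\rangle\}$ is minimized at the origin. By (10) below, its $j$-th piece is active on $[w_j,w_{j+1}]$, and $F(w_j)=3\,(5/16)^j$. Following the slope $q_j$, iteration (1) crosses this segment in $5^j/\gamma$ steps.

The points $w_j$ form a growing wave whose crest advances by one component per stage. The gradient pulls the components behind the crest toward the solution and pushes those ahead of it away. The pull is stronger, as convexity requires. However, it acts on components that already have seven copies, so the distance to the origin grows.

Each stage lasts five times longer than the previous one and divides the cost by only $16/5$. The resulting exponent is $\log(16/5)/\log5\approx0.72$. Wider waves approach $\theta(7)\approx0.66$.

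The loss increases with $\kappa$. For instance, if components may fall back from 4 holders to all the agents of a network of 100, the worst-case exponent is $\theta(25)=5/13$.

## V. Conclusion

The $O(1/k)$ guarantee for END ABC does not extend to online allocation with a fixed step size. With polynomially growing pauses, a growth factor $\kappa$ lowers the worst-case exponent to exactly $2\sqrt\kappa/(1+\kappa)$. Pruning causes no loss in the exponent, and growth can be compensated by rescaling the step size.

The lower bound concerns the family (4), not all distributed methods. The exponent for a bounded number of components, the case of reallocation at every iteration, and push-sum methods on directed graphs remain open.

## Appendix

The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on $\mathcal L$ and $L$. In Appendix B, they may also depend on the parameters chosen in Lemma 2.

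### A. Preliminaries

For each design, define the linear map
$$\mathrm M(a,b):=(\mathrm Bu,\ b+\gamma^{-1}\mathrm Cu),\qquad u=\mathrm Da-\gamma b,$$
on $\mathbf 1^\perp\times\mathbf 1^\perp$. Part (i) below is the usual energy estimate for primal-dual methods; compare [5], [7].

**Lemma 1.** (i) Consider two trajectories of (4) with the same fixed designs and zero-sum multipliers. Let $(a^k,b^k)$ be their difference, and let $d^k$ be the difference of their gradients $\nabla\boldsymbol f$. Then
$$\Phi^k:=\sum_p\Big(\gamma_p^{-1}\|a_p^k\|_{\mathrm D_p}^2+\gamma_p\langle b_p^k,\mathrm B_p\mathrm C_p^\dagger b_p^k\rangle\Big)$$
is a sum of nonnegative terms, and $\Phi^{k+1}\le\Phi^k-\|d^k\|^2/L$.

(ii) There is $\sigma\in(0,1)$ such that $\|\mathrm M^k\|\lesssim\sigma^k$ for every design in $\mathcal L$. □

*Proof.* We have $\mathrm{BC}^\dagger\succeq0$ because $\mathrm B$ and $\mathrm C$ commute. Consider one block and drop the indices. With $u=\mathrm Da-\gamma(d+b)$, the next difference is $a^+=\mathrm Bu$, $b^+=b+\gamma^{-1}\mathrm Cu$.

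The second term of the block increases by $2\langle b,a^+\rangle+\gamma^{-1}\langle u,\mathrm{BC}u\rangle$. Substitute $b=\gamma^{-1}(\mathrm Da-u)-d$. Condition (c) gives $\langle u,\mathrm B(2\mathrm I-\mathrm C)u\rangle\ge2\|a^+\|_{\mathrm D}^2$, so
$$\Phi^+-\Phi\le-\gamma^{-1}\|a^+-a\|_{\mathrm D}^2-2\langle d,a^+\rangle.\tag{8}$$
Since $\gamma^{-1}\mathrm D\succeq L\mathrm I$, the right side is at most $\|d\|^2/L-2\langle d,a\rangle$. Summing over the blocks and using cocoercivity proves (i).

For (ii), inequality (8) with $d=0$ shows that $a^{k+1}-a^k\to0$ along every orbit of $\mathrm M$. Let $(a,b)$ be a complex eigenvector with eigenvalue $|\lambda|\ge1$. Then $a=0$ or $\lambda=1$. If $\lambda=1$, then $\mathrm Cu=0$, so $u=0$ and again $a=0$. Thus $\lambda b=(\mathrm I-\mathrm C)b$, which forces $b=0$ by condition (b). This is a contradiction, so $\mathrm M$ has spectral radius below one. The claim follows because $\mathcal L$ is finite. ∎

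### B. Proof of Theorem 1

We first build an ideal trajectory. We then feed the algorithm vectors that make it follow this trajectory, and show that they are gradients of one smooth convex function. That function is a smoothed maximum of affine functions, a familiar device in lower bounds [18].

*1) The ideal trajectory:* In $\ell^2(\mathbb Z)$, let $\mathrm K_j$ multiply the coordinates $p\le j$ by $\kappa$ and leave the others unchanged. For $j\ge0$, define
$$[w_j]_p:=\rho^jr^{|p-j|},\qquad
q_j:=(\mu/\rho)^j\mathrm K_j(w_j-w_{j+1}),\qquad
\hat\ell_j(x):=\langle q_j,x\rangle-\eta(\rho\mu)^j.\tag{9}$$

**Lemma 2.** There are $0<\mu<r<1<\rho<1/r$ and $\eta>0$ such that $\rho\mu\ge(\rho/\mu)^{-\vartheta}$ and, for all $i,j\ge0$:

(a) $\hat\ell_j(w_{j+1})=\hat\ell_{j+1}(w_{j+1})$;

(b) $\hat\ell_i(w_j)\le\hat\ell_j(w_j)-\eta\mu^{\min\{i,j\}}$ if $i\notin\{j-1,j\}$;

(c) $\langle q_j,w_i\rangle\ge0$ if $i\le j+1$, and $\langle q_j,w_i\rangle\ge\frac{4\eta}{1-1/\rho}(\rho\mu)^j$ if $|i-j|\le1$. □

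*Proof.* Set
$$\alpha:=\kappa(1-\rho r),\quad\beta:=\rho-r,\quad H:=\frac{\alpha-\beta r}{1-r^2},\quad\mu_0:=r-\frac\beta H.$$
Then $[q_j]_p=\mu^j\alpha r^{j-p}$ for $p\le j$, and $[q_j]_p=-\mu^j\beta r^{p-j-1}$ for $p>j$. Also $\alpha/H=1-r\mu_0$ and $\beta/H=r-\mu_0$. Summing geometric series gives, for $n\ge0$,
$$\begin{aligned}
\langle q_{j+n},w_j\rangle&=H(\rho\mu)^j(\mu r)^n\big(1+n(1-r\mu_0)\big),\\
\langle q_j,w_{j+n}\rangle&=H(\rho\mu)^{j+n}(r/\mu)^n\big(1-n(1-\mu_0/r)\big).
\end{aligned}\tag{10}$$

Let $s:=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, $r:=1-\epsilon$ and $\rho:=1+s\epsilon$. As $\epsilon\downarrow0$, we have $H\to s\sqrt\kappa>0$ and $\mu_0=1-\epsilon/s+O(\epsilon^2)$. Therefore
$$\frac{\log(1/(\rho\mu_0))}{\log(\rho/\mu_0)}\longrightarrow\frac{1-s^2}{1+s^2}=\theta(\kappa).$$
Fix $\epsilon$ so that this ratio is below $\vartheta$, $H>0$, and $0<\mu_0<r<1<\rho<1/r$. Define
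$$\mu:=\frac{\mu_0H-\eta/\rho}{H-\eta}.$$
By (10), this choice gives (a). Moreover $\mu\uparrow\mu_0$ as $\eta\downarrow0$, so the exponent inequality and (c) hold for small $\eta$.

For (b), note that $\hat\ell_j(w_j)=(H-\eta)(\rho\mu)^j$. If $i=j+n$ with $n\ge1$, Bernoulli's inequality gives, for small $\eta$,
$$(\rho\mu)^{-j}\langle q_i,w_j\rangle\le H\big(r\mu_0(2-r\mu_0)\big)^n\le H-2\eta.$$
If $i=j-n$ with $n\ge2$, then
$$(\rho\mu)^{-j}\langle q_i,w_j\rangle=H(r/\mu)^n\big(1-n(1-\mu_0/r)\big).$$
This is nonpositive for $n\ge r/(r-\mu_0)$. For the finitely many other $n$, its limit as $\eta\downarrow0$ is strictly below $H$, again by Bernoulli's inequality. Thus it is at most $H-\eta$ for all $n\ge2$ once $\eta$ is small.

In both cases $\hat\ell_i(w_j)\le\hat\ell_j(w_j)-\eta(\rho\mu)^{\min\{i,j\}}$, which implies (b). ∎

*2) The schedule:* Let $\Lambda$ be a large constant. No hidden constant below depends on $\Lambda$ or $K$, so $\Lambda$ can be fixed independently of $K$. Put
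$$\Gamma_j:=(m^-\mathrm K_j)^{-1},\quad\tau_j:=\Lambda m^-(\rho/\mu)^j,\quad k_0:=0,\quad k_{j+1}:=k_j+\lceil\tau_j\rceil.$$
Then
$$\tau_j\Gamma_jq_j=\Lambda(w_j-w_{j+1}).\tag{11}$$
Stage $j$ consists of the iterations $k_j\le k<k_{j+1}$. Let $J$ be the stage containing $K$. Then $K\ge(\rho/\mu)^{J-1}$, so $J+2\lesssim\log(K+1)$.

The vectors $w_0,\dots,w_{J+1}$ and $q_0,\dots,q_J$ are proportional to $r^{-p}$ on $p\le0$, and to $r^p$ on $p>J$. Each of $\Gamma_0,\dots,\Gamma_J$ is scalar on each of these two tails. We can therefore replace each tail by one coordinate without changing any inner product. This leaves $P=J+2$ scalar components, which we index by $0,\dots,J+1$.

Component 0 always uses $\mathcal D^+$, and component $J+1$ always uses $\mathcal D^-$. Every other component $p$ changes from $\mathcal D^-$ to $\mathcal D^+$ at time $k_p$. Thus $\Gamma_j$ is the diagonal matrix of inverse inertias in stage $j$. Since $k_j\lesssim k_{j+1}-k_j$, $k_1\ge\Lambda m^-$ and $T(k)/k\to0$, the schedule respects $T$ for large $\Lambda$. All copies start at $\Lambda w_0$.

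For $j\ge1$, let $d_j:=q_{j-1}-q_j$. By Lemma 2(a)–(b), the function $\hat\ell_{j-1}-\hat\ell_j$ is positive at $w_{j-1}$, zero at $w_j$ and negative at $w_{j+1}$. By (11) and the shift invariance of (9), there is $c_0>0$ with
$$\langle d_j,\Gamma_{j-1}q_{j-1}\rangle\ge c_0\mu^{2j},\qquad\langle d_j,\Gamma_jq_j\rangle\ge c_0\mu^{2j}.\tag{12}$$

*3) The response of the algorithm:* Let $\tilde y^k$ collect agent 1's estimates. Run (4) with agent 1's gradient replaced by an input $v^k$ and all other gradients equal to zero. Suppose that $v^k=q_0$ in stage 0 and $v^k\in[q_{j-1},q_j]$ in stage $j\ge1$. Then $\|v^k\|\lesssim\mu^j$ in stage $j$.

One iteration maps $\omega_p:=(\Pi_\perp\boldsymbol y_p,\boldsymbol z_p)$ to $\mathrm M\omega_p+O(|v_p^k|)$. A handover multiplies $\|\omega_p\|$ by $O(1)$ and moves $\bar y_p$ by $O(\|\omega_p\|)$. Each component has at most one handover, so Lemma 1(ii) and Minkowski's inequality give
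$$\|\omega^k\|\lesssim\sum_{t<k}\sigma^{k-t}\|v^t\|,$$
both before and after a handover. For large $\Lambda$ we have $\sigma^{\tau_0}\le\mu/2$, and this sum is $O(\mu^j)$ for $k_j\le k\le k_{j+1}$. Hence, in stage $j$,
$$\tilde y^k=\bar y^k+O(\mu^j),\qquad\bar y^{k+1}=\bar y^k-\Gamma_jv^k+e^k,\tag{13}$$
where $e^k=0$ except at the last iteration of the stage, and there $e^k=O(\mu^j)$.

We now choose the inputs. At the start of stage $j\ge1$, set $b_j:=\langle d_j,\bar y^{k_j}\rangle-c_1\mu^{2j}$, with a constant $c_1$ specified below. During that stage, let
$$v^k:=q_j+\lambda_kd_j,\qquad
\lambda_k:=\operatorname{proj}_{[0,1]}\frac{L\big(\langle d_j,\tilde y^k-q_j/L\rangle-b_j\big)}{\|d_j\|^2}.\tag{14}$$
By (12), $\langle d_j,\Gamma_jv^k\rangle\ge c_0\mu^{2j}$ for every value of $\lambda_k$. By (13), the numerator in (14) is therefore at most $L\mu^{2j}\big(O(1)-c_0(k-k_j)\big)$. So $v^k=q_j$ after the first $n_0=O(1)$ iterations of the stage.

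Put $x^k:=\tilde y^k-v^k/L$. By (11) and (13), stage $j$ adds $O(\mu^j)$ to the deviation from the ideal trajectory. These errors are summable. Thus, for each $k$ in stage $j$, there is $\hat w^k\in[w_j,w_{j+1}]$, with $\hat w^{k_j}=w_j$, such that
$$\bar y^k,\ \tilde y^k,\ x^k=\Lambda\hat w^k+O(1).\tag{15}$$

*4) The cost:* Define affine functions backward from $J$:
$$\ell_J(x):=\Lambda\hat\ell_J(x/\Lambda),\qquad\ell_{j-1}(x):=\ell_j(x)+\langle d_j,x\rangle-b_j.$$
By Lemma 2(a), the functions $\Lambda\hat\ell_j(\cdot/\Lambda)$ obey the same recursion with $\langle d_j,\Lambda w_j\rangle$ in place of $b_j$. These two numbers differ by $O(\mu^j)$, by (15). Hence, uniformly in $x$,
$$\ell_j(x)=\Lambda\hat\ell_j(x/\Lambda)+O(\mu^j).\tag{16}$$
Let $F:=\max\{0,\ell_0,\dots,\ell_J\}$ and $f_1:=F_L$. For large $\Lambda$, (16) gives $\ell_j(0)\le0$ for all $j$. Thus $y^\star=0$ is a solution, $f^\star=0$, $\nabla\boldsymbol f(\boldsymbol y^\star)=0$, and $0<\Delta_0\lesssim\Lambda^2$.

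We claim that $v^k\in\partial F(x^k)$ for every $k$ in stage $j\le J$. We check the pieces of $F$ in turn.

*Pieces $j-1$ and $j$, for $j\ge1$.* By (14), the difference $\ell_{j-1}(x^k)-\ell_j(x^k)=\langle d_j,x^k\rangle-b_j$ is nonnegative if $\lambda_k>0$ and nonpositive if $\lambda_k<1$. So $v^k$ is a subgradient of $\max\{\ell_{j-1},\ell_j\}$ at $x^k$. In stage 0, $v^k$ is the slope of $\ell_0$. It remains to show that no other piece exceeds $\ell_j(x^k)$.

*Piece $j+1$, for $j<J$.* By (13),
$$\ell_j(x^k)-\ell_{j+1}(x^k)=\sum_{t=k}^{k_{j+1}-1}\langle d_{j+1},\Gamma_jv^t\rangle+O(\mu^{2j})+c_1\mu^{2j+2}.$$
The hidden constant does not depend on $c_1$, because (13) holds for all inputs in the stated segments. Fix $c_1$ so that the last two terms have a nonnegative sum. By (12), each summand is at least $c_0\mu^{2j+2}$, except for those from the first $n_0$ iterations of the stage, which are $O(\mu^{2j})$. The sum runs to the end of the stage, so it is nonnegative for large $\Lambda$.

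*Pieces $i$ with $|i-j|\ge2$.* By Lemma 2(a)–(b), $\hat\ell_j-\hat\ell_i\ge\eta\mu^{\min\{i,j\}+1}$ on $[w_j,w_{j+1}]$. By (15)–(16), for large $\Lambda$,
$$\ell_j(x^k)-\ell_i(x^k)\ge\big(\Lambda\eta\mu-O(1)\big)\mu^{\min\{i,j\}}\ge0.$$

*The zero piece.* By Lemma 2(c), $\hat\ell_j\ge3\eta(\rho\mu)^j$ on $[w_j,w_{j+1}]$. Hence $\ell_j(x^k)\ge0$ for large $\Lambda$.

This proves the claim, and so $\nabla f_1(\tilde y^k)=v^k$. By induction on $k$, the trajectory we constructed is the one that END ABC generates on this instance.

*5) The error:* Since $F\ge\ell_J$, we have $f_1\ge\ell_J-\|q_J\|^2/(2L)$. Therefore, whenever $y=\Lambda w+O(1)$,
$$f_1(y)\ge\Lambda\hat\ell_J(w)-O(\mu^J).$$
For $y=\bar y^K$, take $w=\hat w^K$. Then $\hat\ell_J(w)\ge3\eta(\rho\mu)^J$.

For the running average, take $w=\frac1K\sum_{k=1}^K\hat w^k$. The stage lengths lie in $[\tau_j,2\tau_j]$, and $\tau_{j+1}\ge\rho\tau_j$. So at least a fraction $(1-1/\rho)/2$ of the indices $1,\dots,K$ belongs to stages $J-1$ and $J$. Lemma 2(c) then gives $\hat\ell_J(w)\ge\eta(\rho\mu)^J$.

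In both cases, for large $\Lambda$,
$$f_1(y)\ge\tfrac12\Lambda\eta(\rho\mu)^J\ge\tfrac12\Lambda\eta\,(\rho K/\mu)^{-\vartheta}.$$
Since $\Lambda$ is fixed and $\Delta_0\lesssim\Lambda^2$, this proves (7). ∎

### C. Proof of Theorem 2

Let $\boldsymbol g^k:=\nabla\boldsymbol f(\boldsymbol y^k)$, $\hat g_p^k:=\sum_i\boldsymbol g_{i,p}^k$ and $g^k:=\nabla f(\bar y^k)$. Define
$$\xi^k:=(\Pi_\perp\boldsymbol y^k,\ \boldsymbol z^k+\Pi_\perp\boldsymbol g^k),\quad
s_k:=\|g^k\|+\|\xi^k\|,\quad
\varepsilon_k:=\|\xi^k\|+\|g^{k+1}-g^k\|.$$
By smoothness, $\|\hat g^k-g^k\|\lesssim\|\xi^k\|$. An iteration without handover gives
$$\bar y_p^{k+1}=\bar y_p^k-\hat g_p^k/m_p^k,\qquad
\xi^{k+1}=\mathrm M\xi^k+\big(0,\Pi_\perp(\boldsymbol g^{k+1}-\boldsymbol g^k)\big),\tag{17}$$
where $\mathrm M$ acts blockwise. A handover moves the mean by at most a constant times the disagreement, which is the first block of $\mathrm M\xi^k$. Thus, with or without handover,
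$$\bar y_p^{k+1}=\bar y_p^k-g_p^k/m_p^k+e_p^k,\qquad\|e^k\|\lesssim\varepsilon_k.\tag{18}$$

The next lemma bounds the errors over a whole pause, with a constant independent of its length.

**Lemma 3.** For every $t\ge1$,
$$\sum_{k=t}^{t+T(t)-1}\varepsilon_k^2\lesssim s_t^2\lesssim\|g^t\|^2+\varepsilon_t^2.\qquad\square$$

*Proof.* Suppose first that the designs stay fixed from time $t$ on. By (4), the first step moves $(\boldsymbol y,\boldsymbol z)$ by $O(s_t)$. Applying Lemma 1(i) to the trajectory and its shift by one step gives
$$\sum_{k\ge t}\|\boldsymbol g^{k+1}-\boldsymbol g^k\|^2\lesssim s_t^2,\qquad
\sup_{k\ge t}\|\boldsymbol y^{k+1}-\boldsymbol y^k\|\lesssim s_t.$$
The first bound, (17), Lemma 1(ii) and Young's convolution inequality give $\sum_{k\ge t}\|\xi^k\|^2\lesssim s_t^2$. Since
$$\|g^{k+1}-g^k\|\lesssim\|\boldsymbol g^{k+1}-\boldsymbol g^k\|+\|\xi^k\|+\|\xi^{k+1}\|,$$
we obtain $\sum_{k\ge t}\varepsilon_k^2\lesssim s_t^2$. The second bound and (17) give $\|\hat g^k\|\lesssim s_t$, and hence $s_k\lesssim s_t$ for all $k\ge t$.

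Next, a handover multiplies $s$ by $O(1)$. Indeed, the shift of the mean and the new disagreement are both $O(\|\xi\|)$. The entries of $\boldsymbol g$ are zero at relays and unchanged elsewhere. So $\boldsymbol z+\boldsymbol g$, whose norm is $O(s)$, is redistributed by the same rule as $\boldsymbol z$, and its norm remains $O(s)$.

Finally, since $T$ is nondecreasing, $(t,t+T(t)]$ contains at most one reallocation time $k'$. Apply the fixed-design bounds before and after $k'$. The remaining term satisfies $\|g^{k'}-g^{k'-1}\|\le s_{k'}+s_{k'-1}\lesssim s_t$. ∎

We use the classical potential for gradient descent, which is $k$ times the cost error plus a squared distance [19], with adjusted weights in the distance. For parts (a) and (b), set
$$\theta:=\theta(\kappa),\qquad c_p^k:=\frac{2\kappa}{1+\kappa}\min_{t\le k}m_p^t,\qquad\kappa_k:=1.$$
For part (c), set $\theta:=1$ and $c_p^k:=m_p^k$, and let $\kappa_k$ equal $\kappa$ at reallocation times and 1 otherwise.

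In all cases $c_p^k\le\kappa_kc_p^{k-1}$, and $\chi_p:=c_p^k/m_p^k$ satisfies
$$(\theta-\chi_p)^2\le2\chi_p(1-\theta).\tag{19}$$
In part (c), both sides vanish. In parts (a) and (b), inequality (19) is equivalent to $\frac2{1+\kappa}\le\chi_p\le\frac{2\kappa}{1+\kappa}$, which follows from (5).

Write $x^k:=\bar y^k-y^\star$ and $\phi_k:=f(\bar y^k)-f^\star$, and define
$$Q_k:=\tfrac12\sum_pc_p^k\|x_p^k\|^2,\qquad
V_{k+1}:=(k+1)\phi_{k+1}+\tfrac12\sum_pc_p^k\|x_p^{k+1}\|^2.$$
Then $k\phi_k+Q_k\le\kappa_kV_k$. Convexity gives
$$\phi_k\le(1-\theta)\phi_k+\theta\langle g^k,x^k\rangle,\qquad
\phi_{k+1}-\phi_k\le\langle g^{k+1},x^{k+1}-x^k\rangle.$$
Substituting (18), we obtain for $k\ge1$
$$\begin{aligned}
V_{k+1}\le{}&(k+1-\theta)\phi_k+Q_k+\sum_p\Big((\theta-\chi_p)\langle g_p^k,x_p^k\rangle-\frac k{m_p^k}\|g_p^k\|^2\Big)\\
&+O\big(k\varepsilon_k\|g^k\|+k\varepsilon_k^2+\varepsilon_k\sqrt{Q_k}+\|g^k\|^2\big).
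\end{aligned}\tag{20}$$

Let $\delta_k:=T(k)^{-1/3}$. Choose $\bar T\ge8$ large, and then $k_*\ge2$ such that $\bar T\le T(k)\le k$ for all $k\ge k_*$. For these $k$, we have $\delta_k\le\bar T^{-1/3}\le\frac12$ and $k\delta_k\ge\bar T^{2/3}$. Completing the square and using (19) gives
$$(\theta-\chi_p)\langle g_p^k,x_p^k\rangle-\frac{(1-\delta_k)k}{m_p^k}\|g_p^k\|^2
\le\frac{1-\theta+2\delta_k}{k}\cdot\frac{c_p^k}2\|x_p^k\|^2.$$
This leaves the term $-k\delta_k\sum_p\|g_p^k\|^2/m_p^k$ in (20). By Young's inequality, for large $\bar T$, the $O(\cdot)$ term of (20) is at most half the magnitude of that term, plus $\delta_kQ_k/k+O(k\varepsilon_k^2/\delta_k)$. Hence there are $c_2,c_3>0$, depending only on $\mathcal L$ and $L$, such that for $k\ge k_*$
$$V_{k+1}\le\kappa_k\Big(1+\frac{1-\theta+3\delta_k}k\Big)V_k-c_2k\delta_k\|g^k\|^2+c_3\frac k{\delta_k}\varepsilon_k^2.$$

Define
$$\pi_k:=\prod_{t=k_*}^k\kappa_t^{-1}\Big(1+\frac{1-\theta+3\delta_t}t\Big)^{-1},\qquad
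a_k:=\frac{k\pi_k}{\delta_k},\qquad b_k:=k\pi_k\delta_k.$$
Multiplying the last inequality by $\pi_k$ and summing yields
$$\pi_KV_{K+1}+c_2\sum_{k=k_*}^Kb_k\|g^k\|^2\le V_{k_*}+c_3\sum_{k=k_*}^Ka_k\varepsilon_k^2.\tag{21}$$

It remains to absorb the last sum. Let $k\ge2k_*$. There are at least $T(k)/2$ integers $t\in(k-T(k)/2,k]$. Each of them satisfies $t\ge k/2$ and $T(t)\ge T(k)/2$, so $k<t+T(t)$. Each also satisfies $\delta_kb_k\le2\delta_tb_t$, because $\pi$ and $\delta$ are nonincreasing. Thus $a_k=T(k)\delta_kb_k\le4\sum_t\delta_tb_t$, with the sum over these $t$. Exchanging the sums and applying Lemma 3 gives
$$\sum_{k=2k_*}^Ka_k\varepsilon_k^2
\le4\sum_{t=k_*}^K\delta_tb_t\sum_{k=t}^{t+T(t)-1}\varepsilon_k^2
\lesssim\bar T^{-1/3}\sum_{t=k_*}^K\big(b_t\|g^t\|^2+a_t\varepsilon_t^2\big),\tag{22}$$
where we also used $b_t\le a_t$.

Iterations and handovers are $O(1)$-Lipschitz and preserve the optimal state. Therefore $V_k$, $\varepsilon_k^2$ and $\mathfrak E^k$ are at most $c\Delta_0$ for $k\le2k_*$. Here and below, $c$ denotes constants depending on $\mathcal L$, $L$ and $T$. For large $\bar T$, inequality (22) now gives
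$$c_3\sum_{k=k_*}^Ka_k\varepsilon_k^2\le\frac{c_2}2\sum_{k=k_*}^Kb_k\|g^k\|^2+c\Delta_0.$$
Together with (21), this bounds both $\pi_KV_{K+1}$ and $\sum_ka_k\varepsilon_k^2$ by $c\Delta_0$. Since $k\phi_k\le V_k$ and $a_k\ge k\pi_k$, we conclude that
$$\mathfrak E^k\le\frac{c\Delta_0}{k\pi_k}\le c\Delta_0\,k^{-\theta}\exp\Big(3\sum_{t=k_*}^k\frac{\delta_t}t\Big)\prod_{t=k_*}^k\kappa_t\qquad(k>k_*).$$
In parts (a) and (c), the series $\sum_t\delta_t/t$ converges. In part (b), the exponential is at most $k^{3T_0^{-1/3}}$. The product equals 1 in parts (a) and (b), and is at most $\kappa^{S(k)}$ in part (c). This proves all three bounds. ∎

## References

[1] M. Bianchi and S. Grammatico, "Estimation Network Design framework for efficient distributed optimization," arXiv:2404.15273, 2024.

[2] M. Bianchi and S. Grammatico, "The END: Estimation Network Design for efficient distributed equilibrium seeking," arXiv:2208.11377, 2022.

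[3] J. Mota, J. Xavier, P. Aguiar and M. Püschel, "Distributed optimization with local domains: Applications in MPC and network flows," *IEEE Trans. Autom. Control*, 2015.

[4] S. Alghunaim, K. Yuan and A. Sayed, "A proximal diffusion strategy for multiagent optimization with sparse affine constraints," *IEEE Trans. Autom. Control*, 2020.

[5] J. Xu, Y. Tian, Y. Sun and G. Scutari, "Distributed algorithms for composite optimization: Unified framework and convergence analysis," *IEEE Trans. Signal Process.*, 2021.

[6] W. Shi, Q. Ling, G. Wu and W. Yin, "EXTRA: An exact first-order algorithm for decentralized consensus optimization," *SIAM J. Optim.*, 2015.

[7] Z. Li, W. Shi and M. Yan, "A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates," *IEEE Trans. Signal Process.*, 2019.

[8] J. Xu, S. Zhu, Y. C. Soh and L. Xie, "Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes," *IEEE CDC*, 2015.

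[9] J. Hendrickx and M. Rabbat, "Stability of decentralized gradient descent in open multi-agent systems," *IEEE CDC*, 2020.

[10] "Distributed optimization in open multi-agent systems with directed unbalanced graphs," arXiv:2612.21292, 2026.

[11] P. Combettes and B. C. Vũ, "Variable metric forward–backward splitting with applications to monotone inclusions in duality," *Optimization*, 2014.

[12] S. Salzo, "The variable metric forward-backward splitting algorithm under mild differentiability assumptions," *SIAM J. Optim.*, 2017.

[13] C.-P. Lee and S. Wright, "Inexact successive quadratic approximation for regularized optimization," *Comput. Optim. Appl.*, 2019.

[14] J. Duchi, E. Hazan and Y. Singer, "Adaptive subgradient methods for online learning and stochastic optimization," *J. Mach. Learn. Res.*, 2011.

[15] S. Reddi, S. Kale and S. Kumar, "On the convergence of Adam and beyond," *ICLR*, 2018.

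[16] H. Bauschke and P. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[17] Y. Pu, M. K. Tam and L. Timms, "A fast proximal-gradient algorithm for decentralised optimisation," arXiv:2611.13521, 2026.

[18] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *J. Complexity*, 2015.

[19] N. Bansal and A. Gupta, "Potential-function proofs for gradient methods," *Theory of Computing*, 2019.
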